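\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CC}{\operatorname{CC}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\tO}{\tilde O}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\title{Approximating the Held--Karp Bound in Parallel\\ by Summing over Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Koh, Weinstein and Yingchareonthawornchai that the
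Held--Karp bound of a graph with $m$ edges can be approximated within a factor $1+\varepsilon$,
with high probability, in $\tO(m/\varepsilon^4)$ work and $\tO(1/\varepsilon^4)$ depth.
The proof yields the stronger bounds of $\tO(m/\varepsilon^2)$ work and $\tO(1/\varepsilon^2)$ depth.

The algorithm never searches for a light cut. It gives an exponential weight to every cut that
crosses one of a few spanning trees at most twice, and it finds the total weight on each edge by
differentiating a small arithmetic circuit. These totals suffice to cover the weighted cuts at
nearly minimum cost, and an averaging step takes care of all other cuts. Beyond textbook parallel
primitives, the only algorithm used as a black box is Karger's tree packing.
\end{abstract}

\section{Introduction}

In Metric TSP, we are given a connected undirected graph $G=(V,E)$ with edge costs
$c\in\R^E_{>0}$, and we look for a cheapest closed walk through all vertices. The standard lower
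bound on its cost is the \emph{Held--Karp bound}~\cite{HK70}, the optimal value of the Subtour
Elimination LP~\cite{DFJ54} on the shortest-path metric of $(G,c)$.

\paragraph{The Cut Covering LP.}
One can compute this bound without forming the metric. Write $\delta(S)$ for the set of edges with
exactly one endpoint in $S$, and $y(F):=\sum_{e\in F}y_e$. By a theorem of Cunningham
(see~\cite{MMP90}) and of Goemans and Bertsimas~\cite{GB93}, the Held--Karp bound equals
$2\CC(G,c)$, where
\begin{equation}\label{lp:cut}
\CC(G,c):=\min\left\{c^\top y \;:\; y\in\R^E_{\ge0},\ \ y(\delta(S))\ge1
\text{ for all }\emptyset\ne S\subsetneq V\right\}.
\end{equation}

\paragraph{Fast Algorithms for the Cut Covering LP.}
Plotkin, Shmoys and Tardos~\cite{PST95} approximated \eqref{lp:cut} by multiplicative weights
updates (MWU). Chekuri and Quanrud~\cite{CQ17} brought the sequential time down to
$\tO(m/\varepsilon^2)$.\footnote{Throughout, $\tO(\cdot)$ suppresses factors polynomial in
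$\log(m/\varepsilon)$. It hides no dependence on the costs.}
Koh, Weinstein and Yingchareonthawornchai~\cite[Theorem~1.1]{KWY24} then obtained a parallel
algorithm with $\tO(m/\varepsilon^4)$ work and $\tO(1/\varepsilon^4)$ depth. We give a simpler
proof of their theorem, in the following stronger form.

\begin{theorem}[Main]\label{thm:main}
Given a connected graph $G$ with $n\ge2$ vertices and $m$ edges, costs $c\in\R^E_{>0}$ and
$0<\varepsilon<1/2$, a randomized algorithm with $\tO(m/\varepsilon^2)$ work and
$\tO(1/\varepsilon^2)$ depth finds, with high probability, a feasible solution $y$ to
\eqref{lp:cut} such that $c^\top y\le(1+\varepsilon)\CC(G,c)$. In particular, $2c^\top y$ is within
a factor $1+\varepsilon$ of the Held--Karp bound.
\end{theorem}

\subsection{The MWU Framework for the Cut Covering LP}

\paragraph{Weights on Edges.}
The algorithms of \cite{CQ17,KWY24} keep exponential weights on the edges and pack cuts that are
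nearly minimum for these weights. There may be $\Theta(n^2)$ such cuts, too many to list. The
solution of \cite{KWY24} is to construct, in each of $\tO(1/\varepsilon^2)$ epochs, a
\emph{core-sequence}: a few small batches of light cuts whose treatment leaves no light cut.
The batches are shown to be small by posimodularity and forbidden submatrices. They are found with
the monotone matrix search and the interested path pairs of \cite{MN20,LMN21}, and they are updated
through the canonical cuts of \cite{CQ17}.

\paragraph{Weights on Cuts.}
MWU can also be run from the other side. Keep a tentative cover $x\in\R^E_{\ge0}$, give each cut
$C$ in a list $\cC$ a weight proportional to $\exp(-x(C))$, and increase $x_e$ when the cuts through
$e$ are heavy compared with $c_e$. There are too many weights to store. However, such a method only
reads the $m$ sums
\begin{equation}\label{eq:sums}
L_e(x):=\sum_{C\in\cC:\,e\in C}\exp(-x(C)),\qquad e\in E.
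\end{equation}

\subsection{Our Approach}

We put the weights on cuts. The proof consists of three independent steps.

\paragraph{Covering from the Sums Alone.}
For any list $\cC$ of polynomially many sets, a single multiplicative rule finds a
$(1+\varepsilon)$-approximate fractional cover of $\cC$ with $\tO(1/\varepsilon^2)$ evaluations
of \eqref{eq:sums}.

\paragraph{Summing over the Cuts of a Tree.}
Let $\cC$ list the cuts that contain at most two edges of a given spanning tree. The polynomial
$\sum_{C\in\cC}\prod_{e\in C}z_e$ can be evaluated by divide and conquer in $\tO(m)$ work and
$\tO(1)$ depth. Its gradient at $z_e=\exp(-x_e)$ gives all the sums \eqref{eq:sums}.

\paragraph{From a Few Trees to All Cuts.}
Let $y$ be feasible for \eqref{lp:cut}. Karger's tree packing gives a few trees whose lists contain
every cut with $y(C)<4/3$. Let $x$ be a nearly optimal cover of these lists. Then
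$\frac34y+\frac14x$ is feasible as well, since $\frac34y$ already covers the remaining cuts.
Each such step shrinks the excess cost of $y$ by a constant factor.

\medskip
None of the machinery listed under ``Weights on Edges'' is needed, and the list of cuts stays fixed
while MWU runs. Replacing the epochs by logarithmically many averaging steps is what saves the
factor $\varepsilon^{-2}$.

\subsection{Related Work}

To our knowledge, \cite{KWY24} contains the only earlier proof of nearly linear work with
polylogarithmic depth for this problem. Alipour's streaming algorithm~\cite{Ali26} builds on its cut
searches and updates. The paper \cite{KWY24} also has a second theorem, on the LP for
$k$-edge-connected spanning subgraphs, which we do not treat.

Our covering routine is a variant of known solvers for positive LPs. Multiplicative increments of
the variables go back to Luby and Nisan~\cite{LN93} and Young~\cite{You01}. The step size, which is
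proportional to the relative overload, follows Mahoney, Rao, Wang and Zhang~\cite{MRWZ16}, as does
the idea that a large overload cannot last. Averaging the weights over time appears in \cite{AO15}.
The bound of $\tO(1/\varepsilon^2)$ iterations is known~\cite{MRWZ16,DO17}. Our variant raises its
target on a fixed schedule, so it needs no phases, no guess of the optimum and no deletion of
satisfied constraints. For explicit matrices, $\tO(1/\varepsilon)$ iterations are now
possible~\cite{DK26}, but that method stores vectors with one entry per constraint.

The heavy-light order~\cite{ST83} was used by Bhardwaj, Molina Lovett and Sandlund~\cite{BLS20} to
\emph{minimize} over the cuts with at most two tree edges. Our circuit is a sum-product version of
their sweep. It processes all steps of the sweep at once, in the manner of Geissmann and
Gianinazzi~\cite{GG18}, and we differentiate it as Baur and Strassen do~\cite{BS83}. Implicit
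multiplicative weights are familiar from online learning~\cite{TW03}, and exponential sums over cuts
with few tree edges are estimated by sampling in work on network reliability~\cite{CHLP23}.
Keeping one tree packing for many updates is an idea of \cite{CQ17}. Our averaging step is in the
spirit of in-out separation~\cite{BN07} and of conditional gradient methods with a local
oracle~\cite{GH16}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and states the tree-packing theorem. Section~\ref{sec:mwu}
analyzes the covering routine. Section~\ref{sec:cut} proves Theorem~\ref{thm:main} from an oracle
for the sums \eqref{eq:sums}, and then builds the oracle. Two routine numerical points are handled
in Appendix~\ref{sec:missing}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model of Computation.}
As in \cite{KWY24}, we measure work and depth, allow concurrent memory access, and charge unit cost
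for an arithmetic operation. We also treat $\exp$ as one operation; Appendix~\ref{sec:exp} removes
this convention. We use sums, sorting, pointer jumping, minimum spanning trees, and the Euler tour
technique~\cite{TV85} for rooting a tree and computing subtree sizes and preorder numbers. Each takes
nearly linear work and polylogarithmic depth. ``With high probability'' means with probability at
least $1-n^{-a}$, for any prescribed constant $a$.

\paragraph{Graphs and Cuts.}
A \emph{cut} is an edge set $\delta(S)$ with $\emptyset\ne S\subsetneq V$. It is
\emph{$\alpha$-minimum} for edge weights $y$ if its weight is at most $\alpha$ times the least weight
of a cut. It \emph{2-respects} a spanning tree $T$ if it contains at most two edges of $T$.

\begin{definition}[Cuts of a Tree]\label{def:list}
Let $T$ be a spanning tree, rooted arbitrarily. For $i\in V$, let $D_i$ consist of $i$ and its
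descendants, and let $K_i:=\delta(D_i)$. We write $\cC_T$ for the list of the symmetric differences
$K_i\sd K_j$ over all $n(n-1)$ ordered pairs of distinct vertices $i,j$.
\end{definition}

The set $K_i$ is empty if $i$ is the root. Otherwise its only tree edge joins $i$ to its parent.
Also, $K_i\sd K_j=\delta(D_i\sd D_j)$, and a cut is determined by its tree edges. Hence $\cC_T$
lists exactly the cuts that 2-respect $T$, each of them twice.

\paragraph{Near-Minimum Cuts via Tree Packing.}
We use the same theorem of Karger as the earlier algorithms do.

\begin{theorem}[Tree Packing~\cite{Kar00}]\label{thm:karger}
Given a connected graph with positive edge weights, one can compute $O(\log n)$ random spanning
trees in $\tO(m)$ work and $\tO(1)$ depth so that, with high probability, each $4/3$-minimum cut
2-respects at least one of them.
\end{theorem}

Karger words his parallel construction for a minimum cut \cite[Corollary~4.2]{Kar00}. By
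\cite[Lemma~2.3]{Kar00} it applies to $\alpha$-minimum cuts for any fixed $\alpha<3/2$. That form is
quoted in \cite[Theorem~3.1]{CQ17} and, with the depth bound, in \cite[Theorem~2.3]{KWY24}.

\section{Parallel MWU with a Rising Target}\label{sec:mwu}

In this section $E$ is any set of $m$ elements, with costs $1\le c_e\le U$. Let $\cC$ be a list of
$N\ge1$ nonempty subsets of $E$. Repetitions are allowed, and sums over $\cC$ count them. We
approximate
\begin{equation}\label{lp:cover}
\OPT(\cC):=\min\left\{c^\top x\;:\;x\in\R^E_{\ge0},\ \ x(C)\ge1\text{ for all }C\in\cC\right\}.
\end{equation}
Note that $\OPT(\cC)\ge1$.

In iteration $t$, Algorithm~\ref{alg:cover} aims to cover every set to the level $t/R$. Let
$x^{(t)}$ be the vector $x$ after $t$ updates. Define the \emph{weight} of a set, the \emph{load} of
an element and the total weight by
\[
w^{(t)}_C:=\frac1N\exp\Big(\frac tR-x^{(t)}(C)\Big),\qquad
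g^{(t)}_e:=\sum_{C\ni e}w^{(t)}_C,\qquad
W^{(t)}:=\sum_{C}w^{(t)}_C .
\]
An element grows whenever its load exceeds its cost. The algorithm accesses $\cC$ only through the
sums \eqref{eq:sums}.

\begin{algorithm}[htb]
\caption{\textsc{Cover}$(\cC,c,\varepsilon)$}\label{alg:cover}
\Input{An oracle for the sums $L_e$ of a list $\cC$ of $N$ sets, costs $c\in[1,U]^E$,
accuracy $0<\varepsilon<1/2$}
\Output{A $(1+\varepsilon)$-approximate solution to \eqref{lp:cover}}
$\ell\gets\ln(6NU)$,\quad $\eta\gets\lceil(2\ell+5)/\varepsilon\rceil$,\quad
$R\gets\lceil4\eta\ln(2\eta mU)\rceil$\;
$x_e\gets1/(mU)$ for all $e\in E$\;
\For{$t=0,1,\dots,\eta R$}{
  $g_e\gets\exp(t/R)\,L_e(x)/N$ for all $e\in E$\;
  $s_e\gets1-c_e/\max\{c_e,g_e\}$ for all $e\in E$\;
  $x_e\gets x_e\,(1+s_e/\eta)$ for all $e\in E$\;
}
\Return{$x/(\eta-\ell)$}
\end{algorithm}

Let $s^{(t)}_e\in[0,1)$ be the value of $s_e$ in iteration $t$. It is positive exactly when
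$g^{(t)}_e>c_e$, and
\begin{equation}\label{eq:step}
(1-s^{(t)}_e)\,g^{(t)}_e=\min\{c_e,\,g^{(t)}_e\}.
\end{equation}
We first show that an element has little room to grow, so its load is seldom much above its cost.

\begin{lemma}\label{lem:load}
Every $e\in E$ satisfies
\textup{(a)} $\sum_{t=0}^{\eta R}s^{(t)}_e\le R/2$, and
\textup{(b)} $g^{(t)}_e\le6c_e$ for $0\le t\le\eta R$.
\end{lemma}

\begin{proof}
(a) If $x_e$ grows in iteration $t$, then $1\le c_e<g^{(t)}_e\le\exp(\eta-x^{(t)}_e)$, so
$x^{(t)}_e<\eta$. An update at most doubles $x_e$, and hence $x_e\le2\eta$ at all times. It follows
that $\prod_t(1+s^{(t)}_e/\eta)\le2\eta mU$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, we get
$\sum_ts^{(t)}_e\le2\eta\ln(2\eta mU)\le R/2$.

(b) If $g^{(t)}_e>2c_e$, then $s^{(t)}_e>1/2$ by \eqref{eq:step}. By (a), this happens in at most $R$
iterations. It does not happen in iteration $0$, because $g^{(0)}_e\le1$. So for each $t$ there is
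an iteration $t'$ with $t-R\le t'\le t$ and $g^{(t')}_e\le2c_e$. As $x$ never decreases, a load grows
by a factor of at most $\exp(1/R)$ per iteration. Thus $g^{(t)}_e\le2\exp(1)\,c_e\le6c_e$.
\end{proof}

Next we show that an update costs no more than the weight it removes.

\begin{lemma}\label{lem:cost}
For $0\le t\le\eta R$, we have $c^\top(x^{(t+1)}-x^{(t)})\le W^{(t)}-\exp(-1/R)\,W^{(t+1)}$.
\end{lemma}

\begin{proof}
Drop the superscript $t$, and let $\Delta_e:=x_es_e/\eta$ be the increment of $x_e$. Since
$u\exp(-u)\le1$ for all real $u$, each set satisfies $w_C\cdot(x(C)-t/R)\le1/N$. If $s_e>0$, then
$g_e>c_e\ge1$, and therefore
\begin{equation}\label{eq:moment}
\sum_{C\ni e}w_C\,x(C)\le\frac tR\,g_e+1\le2\eta g_e .
\end{equation}
By the Cauchy--Schwarz inequality,
$\Delta(C)^2\le x(C)\sum_{e\in C}\Delta_e^2/x_e=x(C)\sum_{e\in C}\Delta_es_e/\eta$. Using
$1-\exp(-u)\ge u-u^2/2$ for $u\ge0$, we obtain
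\begin{align*}
W^{(t)}-\exp(-1/R)\,W^{(t+1)}
&=\sum_Cw_C\big(1-\exp(-\Delta(C))\big)\\
&\ge\sum_e\Delta_e\Big(g_e-\frac{s_e}{2\eta}\sum_{C\ni e}w_C\,x(C)\Big)\\
&\ge\sum_e\Delta_e\,(1-s_e)\,g_e\;=\;\sum_e\Delta_ec_e .
\end{align*}
Only elements with $s_e>0$ contribute to these sums. The last line applies \eqref{eq:moment} and
\eqref{eq:step} to them.
\end{proof}

The two lemmas give the guarantee of the routine.

\begin{theorem}\label{thm:cover}
Algorithm~\ref{alg:cover} returns a feasible solution to \eqref{lp:cover} of cost at most
$(1+\varepsilon)\OPT(\cC)$. It performs $\eta R+1=O(\log^3(mNU/\varepsilon)/\varepsilon^2)$
iterations.
\end{theorem}

\begin{proof}
Let $x$ be the vector at the end of the loop. For $C\in\cC$, choose any $e\in C$.
Lemma~\ref{lem:load}(b) gives $w^{(\eta R)}_C\le g^{(\eta R)}_e\le6U$. Taking logarithms,
$x(C)\ge x^{(\eta R)}(C)\ge\eta-\ell$. So the output is feasible.

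Let $x^*$ be optimal for \eqref{lp:cover}. By \eqref{eq:step} and Lemma~\ref{lem:load}(b), we have
$g^{(t)}_e\le c_e(1+6s^{(t)}_e)$. Hence
\[
W^{(t)}\le\sum_Cw^{(t)}_Cx^*(C)=\sum_ex^*_e\,g^{(t)}_e\le\sum_ec_ex^*_e\,(1+6s^{(t)}_e).
\]
By Lemma~\ref{lem:load}(a), this implies $\sum_{t=1}^{\eta R}W^{(t)}\le(\eta R+3R)\OPT(\cC)$. Now sum
Lemma~\ref{lem:cost} over all iterations. Since $1-\exp(-1/R)\le1/R$, and both $c^\top x^{(0)}$ and
$W^{(0)}$ are at most $1\le\OPT(\cC)$,
\[
c^\top x\le c^\top x^{(0)}+W^{(0)}+\frac1R\sum_{t=1}^{\eta R}W^{(t)}\le(\eta+5)\OPT(\cC).
\]
Finally, $\eta+5\le(1+\varepsilon)(\eta-\ell)$ because $\varepsilon\eta\ge2\ell+5$.
\end{proof}

\section{Approximating the Cut Covering LP}\label{sec:cut}

Two things are needed to apply Theorem~\ref{thm:cover} to cuts. The first is a polynomial range of
costs. This is a standard rounding step, proved in Appendix~\ref{sec:costs}.

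\begin{lemma}[Bounded Costs]\label{lem:costs}
In $\tO(m)$ work and $\tO(1)$ depth, one can find a connected spanning subgraph $G'$ of $G$ and costs
$c'\ge c$ on its edges such that $\max_ec'_e/\min_ec'_e\le mn/\varepsilon$ and
$\CC(G',c')\le(1+\varepsilon)\CC(G,c)$.
\end{lemma}

The second is an oracle for the sums \eqref{eq:sums}, which we build in Section~\ref{sec:oracle}.

\begin{lemma}[Cut Sum Oracle]\label{lem:oracle}
Given a spanning tree $T$ of $G$ and $x\in\R^E_{\ge0}$, the $m$ sums
$\sum_{C\in\cC_T:\,e\in C}\exp(-x(C))$, $e\in E$, can be computed together in $\tO(m)$ work and
$\tO(1)$ depth.
\end{lemma}

\subsection{The Averaging Algorithm}

Algorithm~\ref{alg:main} starts from a feasible solution and repeatedly moves it a quarter of the
way towards a cheap cover of its near-minimum cuts.

\begin{algorithm}[htb]
\caption{\textsc{CutCover}$(G,c,\varepsilon)$}\label{alg:main}
\Input{A connected graph $G$, costs $c\in[1,U]^E$, accuracy $0<\varepsilon<1/2$}
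\Output{A $(1+2\varepsilon)$-approximate solution to \eqref{lp:cut}, with high probability}
$r\gets\lceil4\ln(mU/\varepsilon)\rceil$,\quad $y_e\gets1$ for all $e\in E$\;
\For{$r$ \textup{rounds}}{
  $\cT\gets$ the trees given by Theorem~\ref{thm:karger} for the edge weights $y$\;
  $x\gets\textsc{Cover}(\cC,c,\varepsilon)$, where $\cC$ is the implicit concatenation of the
  lists $\cC_T$, $T\in\cT$\;
  $y\gets\frac34y+\frac14x$\;
}
\Return{$y$}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:costs} and rescale, so that all costs lie in $[1,U]$ with $U:=mn/\varepsilon$.
We show that Algorithm~\ref{alg:main} has ratio $1+2\varepsilon$ on the resulting instance, which we
again call $(G,c)$. On the original instance its output then has ratio
$(1+\varepsilon)(1+2\varepsilon)\le1+4\varepsilon$, and it remains to replace $\varepsilon$ by
$\varepsilon/4$.

\emph{Feasibility.}
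In each round we pool the trees of $O(\log r)$ independent runs of Theorem~\ref{thm:karger}. Then
$|\cT|=\tO(1)$, and by a union bound the conclusion of that theorem holds in all $r$ rounds with high
probability. Assume that it does.

The initial $y$ is feasible, and $y$ stays positive. Suppose that $y$ is feasible at the start of a
round, and let $C$ be a cut. If $y(C)\ge4/3$, then $\frac34y(C)\ge1$. If $y(C)<4/3$, then $C$ is
$4/3$-minimum, because every cut has weight at least $1$. In this case $C\in\cC$, so $x(C)\ge1$ as
well as $y(C)\ge1$. In both cases $\frac34y(C)+\frac14x(C)\ge1$.

\emph{Cost.}
Every member of $\cC$ is a cut, so $\OPT(\cC)\le\CC(G,c)$. By Theorem~\ref{thm:cover},
$c^\top x\le(1+\varepsilon)\CC(G,c)$ in every round. The final $y$ is a convex combination of these
vectors $x$ and the all-ones vector, whose coefficient is $(3/4)^r\le\varepsilon/(mU)$. As
$\CC(G,c)\ge1$,
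\[
c^\top y\le(1+\varepsilon)\CC(G,c)+\varepsilon\le(1+2\varepsilon)\CC(G,c).
\]

\emph{Running Time.}
There are $r=\tO(1)$ rounds. In each of them $N=|\cT|\,n(n-1)$, so \textsc{Cover} performs
$\tO(1/\varepsilon^2)$ iterations. An iteration calls Lemma~\ref{lem:oracle} once for each tree and
adds the results, which takes $\tO(m)$ work and $\tO(1)$ depth.
\end{proof}

\subsection{Cut Sum Oracle}\label{sec:oracle}

It remains to prove Lemma~\ref{lem:oracle}. Fix a rooted spanning tree $T$, with the sets $K_i$ of
Definition~\ref{def:list}. Take a variable $z_e$ for each edge, and let
\[
Z:=\sum_{j\in V}\sum_{i\in V}\ \prod_{e\in K_i\sd K_j}z_e\;=\;n+\sum_{C\in\cC_T}\prod_{e\in C}z_e .
\]
We compute $Z$ by a small circuit and then differentiate it. A \emph{circuit} is an acyclic network
of two-input addition and multiplication gates, fed by variables and constants. It is a
\emph{formula} if the network is a tree. We start with the usual heavy-light order.

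\begin{lemma}[\cite{ST83,BLS20}]\label{lem:order}
The vertices can be numbered $1,\dots,n$ so that, for each edge $e$, the set $P_e:=\{i:e\in K_i\}$ is
a union of $O(\log n)$ intervals. The numbering and the intervals can be found in $\tO(m)$ work and
$\tO(1)$ depth.
\end{lemma}

\begin{proof}
Number the vertices in preorder, always visiting first a child with the largest subtree. A step
from a first child to its parent decreases the number by exactly one. A step from any other child
to its parent at least doubles the subtree size. So the vertices on the path from $v$ to the root
form a set $A_v$ made of at most $1+\log_2n$ intervals. For $e=uv$, we have $P_e=A_u\sd A_v$, which is
a union of $O(\log n)$ intervals.

The Euler tour technique gives the numbering. By pointer jumping, each vertex learns the top of its
chain of first children. Each edge then lists its intervals in $\tO(1)$ steps.
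\end{proof}

\begin{lemma}\label{lem:circuit}
A circuit of size $\tO(m)$ and depth $\tO(1)$ that computes $Z$ can be constructed in $\tO(m)$ work
and $\tO(1)$ depth.
\end{lemma}

\begin{proof}
Identify $V$ with $\{1,\dots,n\}$ by Lemma~\ref{lem:order}. We compute the inner sum of $Z$ by divide
and conquer on $i$, keeping each intermediate result as a step function of $j$.

\emph{The recurrence.}
Halve $V$ repeatedly, down to singletons, and call the resulting intervals (including $V$)
\emph{blocks}. Every interval is a disjoint union of $O(\log n)$ blocks. So for each edge $e$ we can
find, in $\tO(1)$ steps, a partition $\Pi_e$ of $V$ into $O(\log^2n)$ blocks, each contained in $P_e$
or disjoint from it. For $I\in\Pi_e$, pick any $i\in I$ and define a function of $j\in V$ by
\[
h_{e,I}(j):=\begin{cases}z_e&\text{if exactly one of $i$ and $j$ lies in $P_e$,}\\
1&\text{otherwise.}\end{cases}
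\]
The choice of $i$ does not matter, and the first case holds exactly when $e\in K_i\sd K_j$. For a
block $I$ with halves $I'$ and $I''$, define the function
\begin{equation}\label{eq:rec}
F_I:=(F_{I'}+F_{I''})\prod_{e:\,I\in\Pi_e}h_{e,I}.
\end{equation}
If $I$ is a singleton, replace the first factor by $1$. For each $e$ and $i$, exactly one block of
$\Pi_e$ contains $i$. Expanding \eqref{eq:rec} therefore gives
\[
F_V(j)=\sum_{i\in V}\ \prod_{I\ni i}\ \prod_{e:\,I\in\Pi_e}h_{e,I}(j)
=\sum_{i\in V}\ \prod_{e\in K_i\sd K_j}z_e,
\qquad\text{so}\qquad Z=\sum_{j\in V}F_V(j).
\]

\emph{The circuit.}
Write each product in \eqref{eq:rec} as a balanced binary tree. This turns \eqref{eq:rec} into a
formula for $F_V$, of depth $\tO(1)$, whose nodes hold functions of $j$. Its leaves are $n$ constants
and the $O(m\log^2n)$ functions $h_{e,I}$, each used once.

Store a function as a partition of $V$ into intervals, called \emph{pieces}, with one value per
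piece. By Lemma~\ref{lem:order}, each $h_{e,I}$ needs $O(\log n)$ pieces, so the leaves have
$O(m\log^3n)$ pieces in total. At an inner node, use the common refinement of the partitions of its
two children. It has at most as many pieces as the two children together, and the value of each
piece is obtained from theirs by one gate. By induction, a node has at most as many pieces as all
the leaves below it together. Nodes at the same distance from the root have disjoint sets of leaves
below them. Hence each of the $\tO(1)$ levels contributes $O(m\log^3n)$ gates. Finally, $Z$ is a
balanced sum, over the pieces of $F_V$, of length times value.

The pieces do not depend on $z$. We construct them level by level from the bottom, sorting the
endpoints at each node and locating each new piece in the two children by binary search. This takes
$\tO(m)$ work and $\tO(1)$ depth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
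At the point $z_e=\exp(-x_e)$, the required sums are
\[
z_e\,\frac{\partial Z}{\partial z_e}=\sum_{C\in\cC_T:\,e\in C}\ \prod_{f\in C}z_f
=\sum_{C\in\cC_T:\,e\in C}\exp(-x(C)).
\]
We obtain all partial derivatives by reverse differentiation~\cite{BS83}. Evaluate the circuit of
Lemma~\ref{lem:circuit} level by level. Then visit the levels in reverse order and compute, for each
gate or input $v$, the derivative $\bar v$ of the output with respect to the value of $v$. At the
output $\bar v=1$. Elsewhere the chain rule gives
$\bar v=\sum_{v\to u}\bar u\cdot a_{v\to u}$, where the sum is over the wires leaving $v$. Here
$a_{v\to u}$ is $1$ if $u$ is an addition, and it is the other operand of $u$ if $u$ is a
multiplication. Each wire is used once and each sum takes logarithmic depth, so the total is
$\tO(m)$ work and $\tO(1)$ depth.
\end{proof}

\appendix
\section{Missing Proofs}\label{sec:missing}

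\subsection{Bounded Costs}\label{sec:costs}

\begin{proof}[Proof of Lemma~\ref{lem:costs}]
Compute a minimum spanning tree $T$, and let $b$ be the cost of its most expensive edge $f$. Let $G'$
consist of the edges of cost at most $nb$, and set $c'_e:=\max\{c_e,\varepsilon b/m\}$. Then $G'$
contains $T$, and the ratio of any two new costs is at most $mn/\varepsilon$.

Every edge between the two components of $T-f$ costs at least $b$, so $\CC(G,c)\ge b$. Let $y$ be
optimal for $(G,c)$. All its entries are at most $1$, since truncating at $1$ preserves feasibility.
Moreover, $y_e=0$ whenever $c_e>nb$. Otherwise we could add $y_e$ to every edge of $T$ and set the
entry of $e$ to zero. This is cheaper, and it is feasible because $T$ meets every cut. Thus $y$ is
feasible for $G'$, and its new cost is at most
$c^\top y+\varepsilon b\le(1+\varepsilon)\CC(G,c)$.
\end{proof}

\subsection{Evaluating the Exponentials}\label{sec:exp}

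The four arithmetic operations and comparisons suffice for Theorem~\ref{thm:main}. The logarithms
that define $\ell$, $R$ and $r$ may be replaced by integer upper bounds within a constant factor.

Every exponential $\exp(a)$ that we evaluate has $a=t/R$ or $a=-x_e$, so $|a|\le2\eta$. Replace it by
$(1+a/M)^M$, where $M$ is the least power of two with $M\ge8(m+1)\eta^2/\varepsilon$. This takes
$\tO(1)$ squarings. Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, the result lies between
$\exp(a-4\eta^2/M)$ and $\exp(a)$. A load is a nonnegative combination of products of at most $m+1$
exponentials, and $\exp(\varepsilon/2)\le1+\varepsilon$. So the computed load lies between
$g_e/(1+\varepsilon)$ and the true load $g_e$. In place of \eqref{eq:step} we then have
\[
(1-s_e)g_e\ge c_e\ \text{ if }s_e>0,\qquad\text{and}\qquad
(1-s_e)g_e\le(1+\varepsilon)c_e\ \text{ always.}
\]
The first inequality is all that Lemma~\ref{lem:load}(a) and Lemma~\ref{lem:cost} need. In
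particular, $x_e\le2\eta$ continues to hold by induction. The second gives Lemma~\ref{lem:load}(b)
and the bound $g_e\le c_e(1+6s_e)$ with $(1+\varepsilon)c_e$ in place of $c_e$. Taking
$\ell\ge\ln(9NU)$, the proof of Theorem~\ref{thm:cover} now gives a feasible solution with ratio
$(1+\varepsilon)^2$. Dividing $\varepsilon$ by $3$ restores the stated ratio.

\end{document}
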